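# Industrial targeting and long-run specialization: a random-walk proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of Klimenko's (2004) threshold theorem on long-run specialization and corrects its boundary case. The setting is his: independent industries with two-valued productivity draws, beta priors, geometric discounting, and a government that targets the $M$ industries with the highest Gittins indices. The initial targets are kept forever with positive probability exactly when each target that can be displaced has a true success probability strictly above an explicit threshold. The original statement also asserts survival at the threshold, where it in fact has probability zero. The proof uses three short facts about the index, derived from its definition, and the classical limit theorems for coin tossing.

*JEL classification:* C44; D83; F13; O14
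*Keywords:* Industrial targeting; Gittins index; Incomplete learning; Random walk

## 1. Introduction

A government that promotes a few industries learns about those industries and about no others. Its first choices may therefore become permanent even when better ones exist. The main theorem of Klimenko (2004, Proposition 2) describes when this can happen. It attaches a threshold to each initially targeted industry. If some industry's true probability of success is below its threshold, the targeted set almost surely changes. If all are at or above their thresholds, the set is said to last forever with positive probability.

Klimenko's argument, which follows Banks and Sundaram (1992), has three stages. Martingale convergence and optional stopping are applied to the government's beliefs. A joint measure on parameters and infinite histories then yields some parameters at which survival is possible. Finally, a monotonicity result of Banks and Sundaram is invoked to obtain thresholds, whose values are left undetermined.

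The proof given here needs none of these stages, and no dynamic programming. Each industry is assigned a score that moves as a random walk. The industry is kept when its score is nonnegative, is displaced when its score is sufficiently negative, and is never displaced just after a success. Survival is therefore possible exactly when the walk drifts upward. The only outside results used are the strong law of large numbers and, at the threshold itself, the central limit theorem and Kolmogorov's zero–one law.

The argument covers every capacity, beta prior and discount factor in Klimenko's model, and it gives the thresholds in a simple formula. It also shows that the published statement needs one correction. For an industry that can be displaced at all, "at or above" must read "above", and no other choice of thresholds avoids this change. Everything else in the statement is proved as it stands.

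The ingredients have a long history. Incomplete learning in bandit problems goes back to Rothschild (1974), and Banks and Sundaram (1992) studied the survival of arms with finitely many types. The closest short argument that I know is the proof of incomplete learning by Brezzi and Lai (2000). They bound the index between the immediate expected reward and that reward plus a term that vanishes with learning. Parts (I) and (II) of Proposition 1 below follow this idea, with an upper bound that holds path by path and is sharp enough to decide the boundary case.

Part (III) is the stay-on-a-winner rule of Bradt et al. (1956); see also Berry (1972) and Berry and Fristedt (1985, Theorem 5.3.5).[^1] Its proof adapts a classical device, which I associate with Bradt et al.: keep the same stopping rule after a success and reweight the outcomes. The classical statements concern rewards that are linear in beliefs. Klimenko's rewards are not, so all three parts are proved here from the beginning.

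Sections 2 and 3 recall the model and the policy. Section 4 states the properties of the index, Section 5 states and discusses the theorem, and Section 6 concludes. Both proofs are in Appendix A.

[^1]: Yu (2011) extends the rule to exponential families. De Lara (2017) uses the rule and the lower bound on the index to describe a Bernoulli experimenter's behavior under the true distribution.

## 2. The basic model

There are $N$ industries. Each entrant in industry $i$ is a *success*, with cost parameter $\gamma_i^{\rm low}>0$, or a *failure*, with cost parameter $\gamma_i^{\rm high}>\gamma_i^{\rm low}$. Success has true probability $p_i\in[0,1]$, and draws are independent across entrants and industries.

The government has independent beta priors on the $p_i$. Its belief about an industry is a state $x=(r,n)$ with $0<r<n$. This state stands for the density proportional to $\theta^{r-1}(1-\theta)^{n-r-1}$, whose mean is $r/n$. A success moves the state to $x^+=(r+1,n+1)$, and a failure moves it to $(r,n+1)$.

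When the mean belief is $\mu$, an entrant yields expected welfare

$$
W_i(\mu)=K_i\,[a_i(\mu)-1],\qquad 
a_i(\mu)=\frac{w^*\gamma_i^*}{w\,[\mu\gamma_i^{\rm low}+(1-\mu)\gamma_i^{\rm high}]}. \tag{1}
$$

Here $K_i$ is the fixed cost, $w$ and $w^*$ are the home and foreign wages, and $\gamma_i^*$ is the foreign cost parameter. All are positive. The coefficient $a_i$ measures comparative advantage. The proofs use only one consequence of Eq. (1), namely that there are constants $\ell_i$ and $L_i$ with

$$
0<\ell_i\le W_i'(\mu)\le L_i<\infty\qquad\text{for all }\mu\in[0,1]. \tag{2}
$$

## 3. The government's targeting policy

Fix a discount factor $\beta\in(0,1)$. The index of industry $i$ in state $x$ (Gittins and Jones, 1974) is

$$
v_i(x)=\sup_{\tau\ge1}\ \frac{E_x\sum_{t=0}^{\tau-1}\beta^t\,W_i(\mu_t)}{E_x\sum_{t=0}^{\tau-1}\beta^t}. \tag{3}
$$

The expectation $E_x$ is taken under the belief $x$, and $\mu_t$ is the posterior mean after $t$ further draws. The supremum is over stopping times of these draws, which may be infinite. The denominator always lies between $1$ and $1/(1-\beta)$.

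In each period the government licenses one entrant in each of the $M$ industries with the highest indices. Let $T_0$ be the set chosen at date zero, and let

$$
m^*=\sup_{j\notin T_0}v_j(x_j(0))
$$

be the best index outside it, with $m^*=-\infty$ if $M=N$. Beliefs about untargeted industries do not move. As in Klimenko (2004), $T_0$ therefore *survives* if

$$
v_i(x_i(t))\ge m^*\qquad\text{for all } i\in T_0 \text{ and all } t\ge0, \tag{4}
$$

where $x_i(t)$ is the state after the first $t$ draws in industry $i$.[^2] At $t=0$ these inequalities hold by the choice of $T_0$. Write $\Lambda(p)$ for the probability of survival under the true vector $p$.

[^2]: One may also truncate all indices at zero, to reflect an option to suspend targeting. This leaves the inequalities (4) unchanged when $m^*>0$ and makes them automatic otherwise.

## 4. Properties of the targeting policy

Let $i\in T_0$ have prior $(r_i,n_i)$. Each ratio in Eq. (3) is a weighted average of rewards in which the first has weight at least $1-\beta$. Hence

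$$
m^*\le v_i(x_i(0))\le(1-\beta)W_i(r_i/n_i)+\beta W_i(1)<W_i(1).
$$

Call industry $i$ *contested* if $W_i(0)<m^*$. In that case there is a unique $p_i^*\in(0,1)$ such that

$$
W_i(p_i^*)=m^*. \tag{5}
$$

An uncontested industry is never displaced, because $v_i\ge W_i(0)\ge m^*$ in every state. For such an industry set $p_i^*=0$.

**Proposition 1.** *Fix a contested industry, omit its subscript, and write $q=p^*$. Define the score of a state $x=(r,n)$ by $z(x)=r-qn$, and let $B=L\beta/[\ell(1-\beta)^2]$.*

*(I) If $z(x)\ge0$, then $v(x)\ge m^*$.*

*(II) If $z(x)<-B$, then $v(x)<m^*$.*

*(III) If $v(x)\ge m^*$, then $v(x^+)\ge m^*$.*

**Proof.** See Appendix A.

An industry with a nonnegative score earns its place by its immediate reward. The value of experimentation can make up for a negative score, but only down to $-B$. Between these two levels it is enough to know that a success does no harm.

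## 5. The long-run pattern of specialization

A success raises the score of a contested industry by $1-p_i^*$, and a failure lowers it by $p_i^*$. Under the true distribution the score is thus a random walk with drift $p_i-p_i^*$. This leads to the main result.

**Proposition 2.** *In the model of Sections 2 and 3, with rewards given by Eq. (1) or any others satisfying Eq. (2),*

$$
\Lambda(p)>0\quad\Longleftrightarrow\quad p_i>p_i^*\ \text{ for every contested } i\in T_0 .
$$

**Proof.** See Appendix A.

Klimenko's statement has two parts: that $\Lambda(p)=0$ if $p_i<p_i^*$ for some $i\in T_0$, and that $\Lambda(p)>0$ if $p_i\ge p_i^*$ for all $i\in T_0$. Proposition 2 gives the first part in full. It gives the second except when a contested industry lies exactly at its threshold, and there it shows that $\Lambda(p)=0$.

Other thresholds cannot remove this exception. Take a contested industry $i$ and set all other true probabilities equal to one. The published statement would make $\{p_i:\Lambda(p)>0\}$ a closed interval, whereas this set is $(p_i^*,1]$. The discrepancy arises in the last step of the original proof, where the threshold is defined as an infimum and then treated as attained.

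Contested industries do occur. Take $N=2$, $M=1$, uniform priors, $K_1=2$, $K_2=1$, and $a_1(\mu)=a_2(\mu)=5/(6-4\mu)$. The initial indices satisfy $v_1=2v_2$ and $v_2\ge W_2(1/2)=1/4$. Thus $T_0=\{1\}$ and $W_1(0)=-1/3<m^*$.

For the rewards in Eq. (1), the condition $p_i>p_i^*$ reads

$$
a_i(p_i)>1+\frac{m^*}{K_i}.
$$

The true comparative advantage of a target is measured against the government's *prior* valuation of the best alternative. The true quality of that alternative plays no role. In the example, if $p_1^*<p_1<p_2$, the country specializes forever in industry 1 with positive probability, although its comparative advantage is greater in industry 2. Moreover, every threshold is below one and beta priors have full support, so survival always has positive probability under the government's own prior.

## 6. Conclusion

In Klimenko's model, the survival of the initial targets reduces to the signs of the drifts of independent random walks. This reduction proves the threshold theorem with its boundary case corrected, and it identifies the threshold of each contested industry as $W_i^{-1}(m^*)$. As in the original definition, survival means uninterrupted targeting. Whether a displaced industry later returns depends also on the performance of its replacements, and that question is not treated here.

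## Appendix A

**Proof of Proposition 1.** Put

$$
F_x(\tau)=E_x\sum_{t<\tau}\beta^t\,[W(\mu_t)-W(q)].
$$

Since $m^*=W(q)$ and the denominator in Eq. (3) lies between $1$ and $1/(1-\beta)$, we have $v(x)\ge m^*$ if and only if $\sup_\tau F_x(\tau)\ge0$. Note also that $\mu_0-q=z(x)/n$.

(I) Take $\tau=1$.

(II) Since $z(x)<0$, Eq. (2) gives $W(\mu_0)-W(q)\le\ell z(x)/n$. On every path $\mu_t\le(r+t)/n\le q+t/n$, so $W(\mu_t)-W(q)\le Lt/n$. Therefore

$$
n\sup_\tau F_x(\tau)\ \le\ \ell z(x)+L\sum_{t\ge1}t\beta^t\ =\ \ell\,[z(x)+B]\ <\ 0 .
$$

(III) Let $h$ be a string of $t$ outcomes. Write $P_x(h)$ for its probability under the belief $x$, and $\mu_t(h)$ for the posterior mean to which it leads from $x$. A success followed by $h$ is as likely as $h$ followed by a success, so

$$
\mu_0\,P_{x^+}(h)=P_x(h)\,\mu_t(h),\qquad\text{where }\mu_0=r/n.
$$

The posterior mean to which $h$ leads from $x^+$ is at least $\mu_t(h)$. Apply the same stopping rule $\tau$, as a function of the outcomes, from both states. Summing over the strings after which $\tau$ continues gives

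$$
\mu_0\,F_{x^+}(\tau)\ \ge\ E_x\sum_{t<\tau}\beta^t\,\mu_t\,[W(\mu_t)-W(q)]\ \ge\ q\,F_x(\tau).
$$

The second inequality holds because $(\mu_t-q)[W(\mu_t)-W(q)]\ge0$. Now take suprema over $\tau$. $\square$

**Proof of Proposition 2.** By independence,

$$
\Lambda(p)=\prod_{i\in T_0}\lambda_i,\qquad \lambda_i=\Pr\{v_i(x_i(t))\ge m^*\text{ for all }t\},
$$

where $\Pr$ is the true distribution. Uncontested industries have $\lambda_i=1$. Fix a contested industry, omit its subscript, and write $q=p^*$. Let $S_t$ be the number of successes in its first $t$ draws, and put $Y_t=S_t-qt$. Then $z(x(t))=z(x(0))+Y_t$.

*Case $p>q$.* By the strong law, $Y_t\to+\infty$ almost surely. Hence $\delta=\Pr\{\inf_tY_t\ge-b\}>0$ for some $b$. Choose an integer $k\ge1$ with $z(x(0))+k(1-q)\ge b$. With probability $p^k\delta>0$, the first $k$ draws are successes and $Y_{k+t}-Y_k\ge-b$ for all $t\ge0$. On this event the index is at least $m^*$ up to date $k$, by (III). From date $k$ onward the score is nonnegative, so the index stays at least $m^*$, by (I). Thus $\lambda>0$.

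*Case $p\le q$.* By (II), survival requires the event $A=\{\inf_tY_t>-\infty\}$. If $p<q$, the strong law gives $\Pr(A)=0$. If $p=q$, then $0<p<1$, and for every $b$ the central limit theorem gives

$$
\Pr\{\inf_tY_t\ge-b\}\le\lim_{t\to\infty}\Pr\{Y_t\ge-b\}=\tfrac12 .
$$

Letting $b\to\infty$ yields $\Pr(A)\le1/2$. Since $A$ is a tail event of the independent draws, Kolmogorov's zero–one law gives $\Pr(A)=0$. Thus $\lambda=0$. $\square$
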